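# Efficiently Learning Piecewise Affine Images of Arbitrary Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw a Gaussian vector of any dimension and apply at most $s$ adaptively chosen linear tests to it. Depending on the outcome, either discard the vector or report an affine image of it in $\mathbf R^n$. The vector, the tests, their outcomes and the affine maps are all hidden. We show that, for every fixed $s$, the distribution of the reports can be learned to within statistical distance $\epsilon$ in time $(n/\epsilon)^{2^{O(s)}}$ in the Real RAM model. Nothing is assumed about separation, condition numbers, or the probability of discarding. An exponent of $2^{\Omega(s)}$ is known to be necessary for statistical query algorithms.

Mixtures of Gaussians are the case in which the tests are independent of the coordinates being reported. The theorem also covers mixtures of a fixed number of skew-normal distributions with arbitrary covariances. It covers generative networks of any depth with a fixed number of ReLU units and Gaussian noise of unknown covariance. The guarantee concerns the distribution, since the parameters are not identifiable. A main step is to prove that these distributions are robustly determined by their moments of order $2^{O(s)}$.

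## 1 Introduction

A sample from a mixture of two Gaussians is produced by flipping a coin and then applying one of two affine maps to a Gaussian vector. Kalai, Moitra and Valiant [14] proved that every such mixture can be learned in polynomial time. In many latent variable models, however, the choice of map depends on the Gaussian vector itself. A neuron fires when its input is positive, and a wage is recorded when an unobserved utility exceeds a threshold. The components are then no longer Gaussian. The boundaries between them lie in a space that we do not see, and noise may leave no sharp trace of them in the density.

We show that such dependence does not destroy polynomial learnability.

**Definition 1.** A *piece* with $s$ constraints is the law of $b+AZ$ conditioned on $Z\in\Omega$. Here $Z$ is a standard Gaussian vector of any dimension $m$, the vector $b\in\mathbf R^n$ and matrix $A\in\mathbf R^{n\times m}$ are arbitrary, and $\Omega$ is an intersection of at most $s$ halfspaces with positive volume. The class $\mathcal M(k,s)$ consists of all mixtures of at most $k$ such pieces.

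Thus $\mathcal M(k,0)$ is the class of mixtures of $k$ Gaussians. Statisticians know the nondegenerate pieces as unified skew-normal distributions [1]. They arise from sample selection [13], and their mixtures are widely used to cluster asymmetric data [18].

### 1.1 Brief history

The result of [14] was extended to any fixed number of Gaussians by Moitra and Valiant [23] and by Belkin and Sinha [3]. Later work found the optimal rate for two components [12] and algorithms that tolerate outliers [2, 19]. Belkin and Sinha also treat, in fixed dimension, families whose moments are polynomials in the parameters. The moments of a piece involve Gaussian volumes of unknown polyhedra, so they are not of this form.

A second line of work concerns a single Gaussian truncated to an unknown set. The algorithm of [16] takes time exponential in $1/\epsilon$. Polynomial time is known for a halfspace or an axis-parallel box [17, 20], and recently for much more general sets of bounded complexity [31]. In these papers the truncation acts on the observed vector, and the bounds depend on the survival probability.

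For generative networks, Wu, Dimakis and Sanghavi [29] learn a single ReLU layer whose outputs are observed directly. Chen, Li and Li [7] prove a statistical query lower bound for one hidden layer with a growing number of units. When the inputs of a deep network are observed as well, the algorithm of [6] learns it in time exponential in $1/\epsilon$. There are also general algorithms for finding a hidden low-dimensional subspace [9, 27]. These assume that the subspace is visible in low-order moments, a property that must be proved for each model.

We know of no earlier polynomial-time algorithm for $\mathcal M(k,s)$, even for $k=2$ and $s=1$.

### 1.2 Main results

Three features of the problem determine what can be asked for.

1. The pieces cannot be recovered. Any hyperplane in the hidden space splits a Gaussian into two pieces. We therefore learn the distribution.
2. The exponent must depend on the model. Statistical query algorithms need complexity $n^{\Omega(k)}$ already for $\mathcal M(k,0)$ [10].
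3. Pieces may lie on different affine subspaces, and a guarantee in statistical distance requires finding these exactly. As in [14], we use the Real RAM model. We allow square roots, exponentials, Gaussian and uniform random numbers, and singular value decompositions.

Let $D$ denote statistical distance.

**Theorem 1.** *Fix $k\ge1$ and $s\ge0$. There is an algorithm that, given $\epsilon,\delta\in(0,1/3)$ and independent samples from any $F\in\mathcal M(k,s)$ on $\mathbf R^n$, outputs $\hat F\in\mathcal M(k,s)$ such that $D(F,\hat F)\le\epsilon$ with probability at least $1-\delta$. Its runtime in the Real RAM model, and its number of samples, are at most*
$$C(k,s)\left(\frac{n\log(1/\delta)}{\epsilon}\right)^{\mathrm{poly}(k,2^s)}.$$

The case $s=0$ gives the density estimation theorems of [14, 23], with an exponent polynomial in $k$.

A *Gaussian program of depth $s$* is a binary decision tree of depth at most $s$ whose nodes test affine inequalities in a standard Gaussian vector $Z$. Each leaf either outputs an affine function of $Z$, with values in $\mathbf R^n$, or restarts with a fresh $Z$. We assume only that an output has positive probability.

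**Corollary 2.** *For fixed $s$, the output distribution of any Gaussian program of depth $s$ can be learned to statistical distance $\epsilon$, with probability $0.99$, in Real RAM time $C(s)(n/\epsilon)^{2^{O(s)}}$. The same holds for any feedforward network with Gaussian input whose only nonlinearities are $s$ ReLU or threshold units. The network may have any depth, weights, biases, linear layers and skip connections, and Gaussian noise of any covariance may be added at any layer.*

A program of depth $s$ can produce any mixture of $2^s$ Gaussians. The bound for programs therefore matches the lower bound of [10], up to the constant in $2^{O(s)}$.

**Corollary 3.** *Fix $k$ and $s$. If the joint law of a point $x\in\mathbf R^n$ and a label $y\in\{1,2\}$ lies in $\mathcal M(k,s)$, then within the bounds of Theorem 1 one can find a classifier whose error exceeds the Bayes error by at most $\epsilon$.*

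For example, the label may be any function of a fixed number of linear tests on a hidden Gaussian vector, of which we see only an unknown noisy linear measurement.

### 1.3 Outline of Algorithm and Analysis

We keep the plan of [14]. We prove a theorem about moments on the line, use it to handle well-conditioned mixtures in $n$ dimensions, and then remove the conditioning assumption. Each step needs a different argument here.

#### 1.3.1 Counting zeros

In [14], a difference of Gaussian mixtures is shown to have few zeros, and a polynomial with the same signs then exposes a difference in moments. The zero count comes from running the heat equation backward until a component becomes a point mass. A general piece never becomes one.

We use instead a triangular system of differential equations, indexed by the faces of the hidden polyhedra. Its Wronskians are polynomials times exponentials, which bounds the number of zeros. Counting zeros through Wronskians is a classical method [15, 24, 28].

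#### 1.3.2 Filtering and rotating

Since pieces are not identifiable, we cannot learn them in several directions and match the answers. But outside a subspace of constant dimension, every piece looks Gaussian. We construct a polynomial in one such direction that cancels all pieces except a group with nearly equal variances there. This is related to the differential operators used to isolate Gaussians in [19].

In isotropic position, such a group is nearly a standard Gaussian outside a subspace of constant dimension. As in [11, 27], we look for this subspace in the moment tensors. We may miss part of it. The univariate theorem shows that the missed part can be rotated to a position of our choice with little effect on the distribution.

#### 1.3.3 Thin pieces

In [14, 23], a thin component is handled by clustering the samples. With many components, each level of clustering must be far more accurate than the next, and the exponents multiply.

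We instead reweight the samples by Gaussian windows, a device used in [4, 11]. The class $\mathcal M(k,s)$ is exactly closed under this operation. Whatever leaks through a window is therefore still part of the model, and one level of accuracy suffices.

## 2 Notation and Preliminaries

Throughout, $k$ and $s$ are fixed, and $C,c>0$ denote constants that depend only on them. In exponents, $O(1)$ denotes a quantity bounded by a fixed polynomial in $k$ and $2^s$. The integer $K\ge n$ is an accuracy parameter, assumed larger than a suitable constant $C$.

We write $\|\nu\|_1$ for the total variation norm of a signed measure, so $D(F,F')=\frac12\|F-F'\|_1$. The Wasserstein distance $W(F,F')$ is the least value of $\mathrm E|X-X'|$ over couplings. The characteristic function of $F$ is $\chi_F$. On the line, $M_j(F)$ is the $j$th raw moment. A distribution is *isotropic* if it has mean $0$ and covariance $I$.

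Pieces are log-concave [25]. They remain pieces under affine maps and under addition of independent Gaussian noise. They also remain pieces when reweighted by $e^{-q(x)}$ with $q$ a convex quadratic, since this only changes the mean and covariance of the hidden Gaussian.

**Seeds and frames.** A *seed* is an isotropic distribution on $\mathbf R^s$ obtained by restricting a nondegenerate Gaussian to an intersection of at most $s$ halfspaces. A *frame* is an affine map $B:\mathbf R^s\times\mathbf R^n\to\mathbf R^n$. We write $B[Y]$ for the law of $B(Y,Z)$, where $Z\sim\mathcal N(0,I_n)$ is independent of $Y$.

Every piece equals $B[Y]$ for some frame and seed. To see this, rotate the hidden space, enlarging it if necessary, so that the constraints involve only $s$ coordinates. Put these coordinates in isotropic position. The others contribute an independent Gaussian vector in $\mathbf R^n$. The mean and covariance of $B[Y]$ depend only on $B$.

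**Comparing shapes.** For an affine function $\ell$, let $\|\ell\|_G=(\mathrm E_G\,\ell^2)^{1/2}$. Let $\kappa(G,G')$ be the least $\kappa\ge1$ such that
$$\kappa^{-1}\|\ell\|_G\le\|\ell\|_{G'}\le\kappa\|\ell\|_G\quad\text{for all affine }\ell,$$
or $\infty$ if there is none. Then $\kappa(G,G'')\le\kappa(G,G')\kappa(G',G'')$, and the covariances of $G$ and $G'$ agree to within a factor $\kappa^2$.

**Fact 4** ([5, 21]). *Let $G$ be log-concave and let $\ell$ be affine with $\|\ell\|_G=1$. Then $\mathrm E_G|\ell|^j\le(Cj)^j$ for $j\geq1$, and $G(|\ell|\le t)\le Ct$ for $t\ge0$. An isotropic log-concave density on $\mathbf R^s$ is at least $c$ on the ball $|y|\le1/9$, and at most $Ce^{-c|y|}$ everywhere.*

The next three lemmas are proved in Appendix B. The first is essentially known; see [22].

**Lemma 5.** *If $G$ is log-concave on $\mathbf R^n$ with covariance $\succeq\lambda I$, then*
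$$D\big(G,\,G*\mathcal N(0,\rho^2I)\big)\le Cn^{3/2}\rho/\sqrt\lambda.$$
*If $F$ and $F'$ are mixtures of such distributions, then $D(F,F')\le Cn\big(W(F,F')/\sqrt\lambda\big)^{1/2}$.*

**Lemma 6.** *Let $d$ and $N$ depend only on $k$ and $s$. If $Q,Q'$ are isotropic on $\mathbf R^d$ and $|\chi_Q(\xi)-\chi_{Q'}(\xi)|\le\gamma(1+|\xi|)^N$ for all $\xi$, where $0<\gamma\le1$, then $W(Q,Q')\le C\gamma^{1/(N+2d+2)}$.*

**Lemma 7.** *Let $G,G',G_1,\dots,G_k$ be log-concave.*

*(a) With $\kappa=\kappa(G,G')$, some set $U$ has $G(U)\ge1-C\kappa^{-1/2}$ and $G'(U)\le C\kappa^{-1/2}$.*

*(b) Suppose that $vG\le\nu$ for a measure $\nu$, and that $\|\nu-\sum_lv_lG_l\|_1\le v/2$, where $v\in(0,1]$ and $v_l\in[0,1]$. Then $\kappa(G,G_l)\le Cv^{-2}$ for some $l$ with $v_l>0$.*

## 3 The One-Dimensional Problem

From now on, let
$$N=(k2^{s+1})^4.$$

### 3.1 Polynomially Robust Identifiability

**Theorem 8.** *Let $F,F'\in\mathcal M(k,s)$ be distributions on $\mathbf R$, and let $0<\gamma\le1$. Suppose that $|M_j(F)-M_j(F')|\le\gamma$ for all $j\le N$. Then for every real $\tau$,*
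$$|\chi_F(\tau)-\chi_{F'}(\tau)|\le C\big(1+M_{2N}(F)+M_{2N}(F')\big)(1+|\tau|)^N\sqrt\gamma .$$

Applying the theorem to every projection shows that two members of $\mathcal M(k,s)$, in any dimension, are equal if their moments of order at most $N$ agree. The proof rests on a bound for the number of sign changes.

**Proposition 9.** *For $F,F'\in\mathcal M(k,s)$ on $\mathbf R$ and $\rho>0$, the density $f$ of $(F-F')*\mathcal N(0,\rho^2)$ has at most $N$ sign changes.*

*Proof of Theorem 8.* Convolve both distributions with $\mathcal N(0,\rho^2)$. For small $\rho$ their moments differ by at most $2\gamma$. It suffices to prove the bound for these smoothed distributions and let $\rho\to0$.

Put $R=\gamma^{-1/(2N)}\ge1$, and let $z_1,\dots,z_l$ be the sign changes of $f$ in $[-R,R]$. By Proposition 9, $l\le N$. As in [14], choose $\omega(t)=\pm\prod_i(t-z_i)$ so that $\omega f\ge0$ on $[-R,R]$. The coefficients of $\omega$ are at most $CR^N$, and $|\omega(t)|\le CR^{-N}t^{2N}$ for $|t|>R$. Writing $M$ for the sum of the two moments of order $2N$, we get
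$$\int|\omega f|\le\int\omega f+2\int_{|t|>R}|\omega f|\le CR^N\gamma+CR^{-N}M=C(1+M)\sqrt\gamma .$$

We finish by interpolation, in the spirit of [30]. Let $h(t)=\cos(\tau t+\theta)$, and let $p$ be the polynomial of degree less than $l$ that agrees with $h$ at the $z_i$. Divided differences of $h$ of order $j$ are at most $|\tau|^j$ in absolute value. By Newton's formula, the coefficients of $p$ are at most $C(1+|\tau|)^NR^N$, and $|h-p|\le|\tau|^l|\omega|$ on all of $\mathbf R$. Hence
$$\Big|\int hf\Big|\le\Big|\int pf\Big|+|\tau|^l\int|\omega f|\le C(1+M)(1+|\tau|)^N\sqrt\gamma .$$
Maximizing over $\theta$ proves the theorem. □

### 3.2 The Number of Sign Changes

We use a theorem of Pólya [24]. If the Wronskians $\mathrm{Wr}(f_1,\dots,f_j)$, for $j=1,\dots,L$, have no zeros on an interval, then every nontrivial linear combination of $f_1,\dots,f_L$ has at most $L-1$ zeros there.

*Proof of Proposition 9.* A smoothed piece is the law of $X=b+a_0\cdot Z+\rho Z_0$ given $Z\in\Omega_0$, where $Z_0$ is an independent standard Gaussian. Before this conditioning, the law of $Z$ given $X=t$ is Gaussian. Its mean is affine in $t$, and its covariance is constant and nonsingular. By Bayes' rule and an affine change of variables, the density of the smoothed piece is
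$$e^{q(t)}\int_\Omega\varphi(z-ta)\,dz .$$
Here $q$ is quadratic, $\varphi$ is the standard Gaussian density, $a$ is a vector, and $\Omega$ is a polyhedron with at most $s$ constraints.

The polyhedron $\Omega$ has at most $2^s$ nonempty faces, counting itself. For each face $\Theta$, integrate with respect to volume on $\Theta$ and set
$$y_\Theta(t)=e^{q(t)}\int_\Theta\varphi(z-ta).$$
Split $a=a_\parallel+a_\perp$ into its parts parallel and orthogonal to $\Theta$. Then
$$\frac{d}{dt}\varphi(z-ta)=a_\perp\cdot(z-ta)\,\varphi(z-ta)-a_\parallel\cdot\nabla\varphi(z-ta).$$
The quantity $a_\perp\cdot z$ is constant on $\Theta$. By the divergence theorem, the second term integrates to a linear combination, with constant coefficients, of the integrals over the facets of $\Theta$.

Collect the functions $y_\Theta$ for all pieces of $F$ and $F'$, in order of increasing dimension of $\Theta$. They form a vector $y(t)\in\mathbf R^L$, with $L\le k2^{s+1}$, such that
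$$y'=\big(\mathrm{diag}(\alpha_lt+\beta_l)+S\big)y,\qquad f=w\cdot y. \tag{1}$$
The vector $w$ is constant, and the matrix $S$ is constant and strictly lower triangular.

Fix finitely many points at which $f$ strictly alternates in sign. Keeping $y(0)$ fixed, perturb the $\alpha_l$ to be distinct and the entries of $w$ to be nonzero. A small enough perturbation preserves the alternation. It therefore suffices to count zeros for the perturbed system.

For every solution $y$ of (1), the $i$th derivative of $w\cdot y$ equals $p_i(t)\cdot y$, where $p_i$ is a vector of polynomials that does not depend on $y$. By induction on $i$, its $l$th entry is $w_l\alpha_l^it^i$ plus terms of lower degree.

Let $y^j$ be the solution whose initial value is the $(L-j+1)$st coordinate vector, and let $f_j=w\cdot y^j$. The first $L-j$ coordinates of $y^j$ vanish identically. Hence
$$\mathrm{Wr}(f_1,\dots,f_j)=\det\big[(p_i)_l\big]_{0\le i<j,\ l>L-j}\cdot\det\big[y^i_l\big]_{l>L-j,\ 1\le i\le j}.$$
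After its columns are reversed, the second matrix is triangular with exponentials on the diagonal, so its determinant never vanishes. The first determinant is a polynomial of degree exactly $\binom j2$, since its leading coefficient is $\prod_{l>L-j}w_l$ times a Vandermonde determinant.

The $L$ Wronskians thus have at most $\sum_j\binom j2\le L^3-1$ real zeros in total. These cut the line into at most $L^3$ open intervals. The function $f$ is a nontrivial combination of the $f_j$, so it has at most $L-1$ zeros in each interval. It therefore has at most $L^4\le N$ zeros. □

## 4 The $n$-dimensional Learning Algorithm

The algorithm builds a list of frames. We call a piece *listed* if it equals $B[Y]$ for a frame $B$ in the list and some seed $Y$. Our goal is a list of size $K^{O(1)}$ such that $F$ is close to a mixture of $k$ listed pieces. Seeds and weights have only a constant number of parameters, so they can then be found by search.

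### 4.1 Round Pieces

A distribution is *$K$-round* if its mean has norm at most $K$ and its covariance lies between $K^{-1}I$ and $KI$.

**Definition 2.** Let $\nu=\sum_iv_iG_i$ be a nonnegative combination of pieces. A *chain from $\nu$ with error $\gamma$* is a finite sequence $\nu^t=\sum_iv_iG_i^t$ of combinations of pieces, with the same weights, such that
$$G_i^0=G_i,\qquad\kappa(G_i^t,G_i^{t+1})\le2,\qquad\|\nu^t-\nu\|_1\le\gamma\qquad\text{for all }i,t.$$

The last term of a chain is the approximation that we want. The intermediate terms will let us keep track of individual pieces in Section 4.2.

**Proposition 10.** *Let $F=\sum_{i\le k}w_iF_i$ be a mixture of $K$-round pieces. Algorithm 1 runs in time $K^{O(1)}$. With probability at least $1-1/K$, there is a chain from $F$ with error $1/K$ in whose last term every piece of weight at least $1/K$ is listed.*

Put $d_0=k(s+1)$ and $r=(2k+1)d_0$. For a distribution $Q\in\mathcal M(k,s)$, define symmetric tensors $T_j(Q)$ by
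$$e^{-|u|^2/2}\,\mathrm E_Q\,e^{u\cdot x}=\sum_{j\geq 0}\langle T_j(Q),u^{\otimes j}\rangle/j!. \tag{2}$$
The tensors $T_1,\dots,T_N$ and the moments of order at most $N$ are fixed affine functions of each other. Let $T(Q)$ be the matrix with $n$ rows obtained by flattening $T_1,\dots,T_N$ and placing them side by side.

We say that $Q$ is *Gaussian off* a subspace $H$ if (2) depends only on the projection of $u$ onto $H$. Equivalently, $Q$ is the product of its marginal on $H$ and the standard Gaussian on $H^\perp$. In that case $T(Q)$ has rank at most $\dim H$.

Let $\mathcal G_\eta=\eta\mathbf Z\cap[-1/\eta,1/\eta]$. The parameters $\eta$ and $\zeta$ below are inverse powers of $K$, fixed in the proof.

> **Algorithm 1.** ROUND
> Input: $K$ and samples from $F$. Output: a list of frames.
>
> 1. If $n\le2r$, output all frames with entries in $\mathcal G_\eta$, and halt.
> 2. Choose a uniformly random subspace $V$ of dimension $d_0+1$. Estimate the moments of $F$ of order at most $N+2k(N+1)$ to within $\zeta$.
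> 3. For every $\hat e$ in a $\zeta$-net of the unit sphere of $V$, and every univariate polynomial $\hat h$ of degree at most $2k(N+1)$ with coefficients in $\mathcal G_\zeta$:
>    - (a) Treat the estimates of $\mathrm E_F[\hat h(\hat e\cdot x)x^\alpha]$, for $1\le|\alpha|\le N$, as the moments of a distribution. Compute its mean $\hat m$ and covariance $\hat\Sigma$. Skip this choice unless $\hat\Sigma\succ0$.
>    - (b) Let $\hat\Phi(x)=\hat\Sigma^{-1/2}(x-\hat m)$. From the same moments, compute the matrix $\hat T$ of the image under $\hat\Phi$. Let $E$ be the span of its top $2r$ left singular vectors.
>    - (c) Extend each frame on $E\cong\mathbf R^{2r}$ with entries in $\mathcal G_\eta$ by a standard Gaussian on $E^\perp$. Compose it with $\hat\Phi^{-1}$ and output the result.

Write $F_i$ as the law of $m_i+A_iY_i+Z_i$, where $Y_i$ is a seed and $Z_i$ is an independent centered Gaussian. Let $\Sigma_i$ be the covariance of $F_i$. When $n>2r$, fix a subspace $\Lambda$ of dimension $d_0$ that contains every $m_i$ and the range of every $A_i$.

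**Lemma 11.** *Let $e\perp\Lambda$ be a unit vector, and let $\sigma_i=e^T\Sigma_ie$. Let $I\subseteq[k]$ be nonempty, and suppose that $|\sigma_i-\sigma_j|\ge\eta$ whenever $i\in I$ and $j\notin I$. There is a polynomial $h$ of degree at most $2k(N+1)$, with coefficients at most $(K/\eta)^{O(1)}$, such that*
$$\mathrm E_F[h(e\cdot x)\,x^\alpha]=\sum_{i\in I}w_i\,\mathrm E_{F_i}[x^\alpha]\qquad\text{for all }|\alpha|\le N.$$

*Proof.* If $I=[k]$, take $h=1$. Otherwise let
$$a(\sigma)=\prod_{i\in I}(\sigma-\sigma_i)^{N+1},\qquad b(\sigma)=\prod_{j\notin I}(\sigma-\sigma_j)^{N+1}.$$
Their resultant is at least $\eta^{O(1)}$ in absolute value. By Cramer's rule, there is a polynomial $\pi=\sum_j\pi_j\sigma^j$ of degree less than $k(N+1)$, with coefficients at most $(K/\eta)^{O(1)}$, such that $\pi\equiv1\pmod a$ and $\pi\equiv0\pmod b$.

Put $h(z)=\sum_j\pi_jz^{2j}/(2j-1)!!$, and let $\psi(\sigma,t)$ be the mean of $h$ under $\mathcal N(t,\sigma)$. This function is even in $t$, satisfies $\partial_t^2\psi=2\partial_\sigma\psi$, and has $\psi(\sigma,0)=\pi(\sigma)$. So $\partial_t^{2j}\psi(\sigma,0)=2^j\pi^{(j)}(\sigma)$, and
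$$\psi(\sigma_i,t)\equiv\mathbf 1[i\in I]\pmod{t^{N+1}}.$$

Under $F_i$ we have $e\cdot x=e\cdot Z_i$, which has variance $\sigma_i$. Tilting $Z_i$ by $e^{u\cdot Z_i}$ shifts its mean by $\mathrm{Cov}(Z_i)u$. Therefore
$$\mathrm E_{F_i}[h(e\cdot x)e^{u\cdot x}]=\psi\big(\sigma_i,\,e^T\mathrm{Cov}(Z_i)u\big)\,\mathrm E_{F_i}[e^{u\cdot x}].$$
Compare the Taylor coefficients in $u$ up to order $N$, and sum over $i$ with weights $w_i$. □

*Proof of Proposition 10.* We write $a\lesssim b$ for $a\le K^{O(1)}b$, with an exponent that does not depend on $\eta$ or $\zeta$. By Fact 4, all moments of order $O(1)$ of a $K^{O(1)}$-round piece are $\lesssim1$.

We will build a chain of mixtures of $K^{O(1)}$-round pieces with
$$W(F,F^t)\lesssim\eta^{1/O(1)}. \tag{3}$$
By Lemma 5, a suitable $\eta=K^{-O(1)}$ then makes the error at most $1/K$. If $n\le2r$, rounding the true frames gives such a chain in one step. Assume that $n>2r$.

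**Part 1: grouping.** Almost surely, $V\cap\Lambda^\perp$ is a line. By rotational symmetry, it is spanned by $e=g/|g|$ with $g$ a standard Gaussian in $\Lambda^\perp$.

Let $S$ be a symmetric matrix on $\Lambda^\perp$ of operator norm $1$. Condition on all coordinates of $g$ in an eigenbasis, except one with eigenvalue $\pm1$. This gives $\Pr[|g^TSg|\le K^{-4}]\le CK^{-2}$. Also $\Pr[|g|^2>K^3]\le K^{-2}$. Let $\Pi$ be the projection onto $\Lambda^\perp$. With probability at least $1-1/(2K)$, it follows that
$$\|\Pi(\Sigma_i-\Sigma_j)\Pi\|\le K^7|\sigma_i-\sigma_j|\qquad\text{for all }i,j. \tag{4}$$

Sort the $\sigma_i$ and cut at every gap of length at least $\eta$. This divides $[k]$ into groups. Leave unchanged the groups of total weight less than $1/K$. We treat the others one at a time, and their contributions to (3) add.

Fix such a group $I$, with total weight $w_I$ and normalized mixture $F_I$. Apply Lemma 11 and divide $h$ by $w_I$. For a suitable $\zeta=(\eta/K)^{O(1)}$, the pair $(\hat e,\hat h)$ nearest to $(e,h/w_I)$ yields, in Step 3(a), the moments of $F_I$ to within $\eta$. By Chebyshev's inequality, $(K/\zeta)^{O(1)}$ samples suffice for Step 2, except with probability $1/(2K)$. All nets and grids have dimension $O(1)$, which gives the claimed runtime.

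**Part 2: making the group Gaussian off a subspace.** Say that $1\in I$. For $i\in I$, let
$$\Delta_i=\Sigma_i-\Sigma_1,\qquad\Sigma_i'=\Sigma_i-\Pi\Delta_i\Pi .$$
By (4), $\|\Sigma_i'-\Sigma_i\|\lesssim\eta$. Moreover,
$$\Sigma_i'-\Sigma_1=(I_n-\Pi)\Delta_i+\Pi\Delta_i(I_n-\Pi)$$
has rank at most $2d_0$.

Let $F_i'$ be the image of $F_i$ under $x\mapsto m_i+\Sigma_i'^{1/2}\Sigma_i^{-1/2}(x-m_i)$, and let $A_i'$ be the matrix that now multiplies $Y_i$. Let $F_I'$ be the resulting normalized mixture. Passing from $F_I$ to $F_I'$ costs $\lesssim\eta$, both in $W$ and in the moments of order at most $N$. This is the first step of the chain.

Let $\Lambda'$ be spanned by the $m_i$, the ranges of the $A_i'$, and the ranges of the $\Sigma_i'-\Sigma_1$, for $i\in I$. Then $\dim\Lambda'\le r$. Let $m'$ and $\Sigma'$ be the mean and covariance of $F_I'$. Both $m'$ and the range of $\Sigma'-\Sigma_1$ lie in $\Lambda'$. We have
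$$\mathrm E_{F_i'}e^{u\cdot x}=e^{u\cdot m_i+u^T\Sigma_i'u/2}\cdot e^{-|A_i'^Tu|^2/2}\,\mathrm E\,e^{u\cdot A_i'Y_i}.$$
After division by $e^{u\cdot m'+u^T\Sigma'u/2}$, this depends only on the projection of $u$ onto $\Lambda'$.

Let $\Phi(x)=\Sigma'^{-1/2}(x-m')$. We have shown that each $Q_i=\Phi F_i'$ is Gaussian off $H=\Sigma'^{-1/2}\Lambda'$. So is their mixture $Q=\Phi F_I'$, which is isotropic. The eigenvalues of $\Sigma'$ lie between $1/(2K)$ and $K^{O(1)}$. Hence the coefficients of $\hat\Phi-\Phi$ are $\lesssim\eta$, and
$$\beta:=\|\hat T-T(Q)\|_F\lesssim\eta .$$

**Part 3: rotating.** Let $\hat H\subset E$ be the span of the top $r$ left singular vectors of $\hat T$, and let $\hat\Pi$ be the projection onto $\hat H^\perp$. Since $T(Q)$ has rank at most $r$, the Eckart–Young theorem gives $\|\hat\Pi\hat T\|_F\le\beta$. Thus $\|\hat\Pi\,T(Q)\|_F\le2\beta$.

Let $U$ be any rotation that fixes $\hat H$ pointwise. Then $\|(U-I_n)T(Q)\|_F\le4\beta$. The tensors are symmetric, so applying $U$ to one index at a time gives
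$$\|T_j(UQ)-T_j(Q)\|_F\le4j\beta\qquad(j\le N).$$
In every direction, the projections of $Q$ and $UQ$ are therefore members of $\mathcal M(k,s)$ whose first $N$ moments differ by at most $C\beta$. Theorem 8 gives
$$|\chi_Q(\xi)-\chi_{UQ}(\xi)|\lesssim\sqrt\eta\,(1+|\xi|)^N.$$
Both distributions are Gaussian off $H+UH$, which has dimension at most $2r$. Apply Lemma 6 to their marginals on this subspace, and couple the remaining coordinates identically. This yields $W(Q,UQ)\lesssim\eta^{1/O(1)}$.

The projection of $H$ onto $\hat H^\perp$ has dimension at most $r=\dim(E\cap\hat H^\perp)$. So some such rotation $U_1$ has $U_1H\subseteq E$. (If the determinant is $-1$, compose with a reflection inside $E\cap\hat H^\perp$.) The rotations fixing $\hat H$ form a connected group. Move from the identity to $U_1$ in small steps, and append the pieces $\Phi^{-1}UQ_i$ to the chain. They are $K^{O(1)}$-round and satisfy (3). By continuity, consecutive pieces have $\kappa\le2$.

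**Part 4: rounding.** Each $U_1Q_i$ is Gaussian off $E$. Its marginal on $E$ is a piece whose frame has entries $\lesssim1$. Round these entries to $\mathcal G_\eta$, and replace $\Phi^{-1}$ by $\hat\Phi^{-1}$. The resulting piece is listed in Step 3(c), and the cost in $W$ is $\lesssim\eta$.

In this step, as in the first, means and covariances of $K^{O(1)}$-round pieces change by $\lesssim\eta$. So $\kappa\le2$ for both steps, and the chain is complete. □

### 4.2 Arbitrary Pieces

Now let $F=\sum_{j\le k}w_jF_j$ be any member of $\mathcal M(k,s)$. A *window* is a function $g=e^{-q}$, where $q$ is a sum of squares of affine functions.

Let $\Gamma$ be a distribution with known mean and covariance. On its affine span $L$, use coordinates in which $\Gamma$ is isotropic. Given $R\ge1$ and $\lambda\le1$, the *view* of $gF$ from $\Gamma$ is the measure on $L$
$$\nu=\big(\mathbf 1_L\,e^{-|x|^2/R^2}gF\big)*\mathcal N(0,\lambda I).$$
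Each piece gives $L$ probability $0$ or $1$. Hence $\nu=\sum_jv_jG_j$, where $G_j$ is a piece obtained from $F_j$ and $0\le v_j\le w_j$. We can sample from the normalized view by rejection and then adding noise.

**Lemma 12.** *Suppose that $R,1/\lambda\le K^{100k}$ and that $\nu$ has mass at least $1/(3K)$. Run Algorithm 1 on the normalized view, with parameter $K^{300k}$. This takes time $K^{O(1)}$. With probability $1-C/K$, there is a chain from $\nu$ with error $K^{-4}$ in whose last term every piece with $v_j\ge K^{-4}$ is listed.*

*Proof.* Pieces with $v_j<e^{-K}$ supply none of the $K^{O(1)}$ samples, except with probability $1/K$. We keep them unchanged along the chain.

Before the noise is added, any other piece satisfies $\mathrm E\,e^{|x|^2/R^2}\le1/v_j\le e^K$. By Jensen's inequality, $\mathrm E|x|^2\le R^2K$. After the noise is added, it is therefore $K^{300k}$-round. Apply Proposition 10 to the mixture of these pieces. Rejection sampling costs a factor $CK$, except with probability $1/K$. □

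The next task is to find, for each piece of noticeable weight, coordinates in which it is round. The algorithm tries many branches, of which only one needs to be right. Every call uses fresh samples and is cut off at the time bound that holds on a correct branch.

> **Algorithm 2.** LOCATE$(g)$
> Begin with $g=1$, and stop the recursion after $k$ levels.
>
> 1. Draw $K^5$ samples from the normalization of $gF$. Output their empirical distribution $\Gamma$.
> 2. Apply Lemma 12 to the view of $gF$ from $\Gamma$, with $R=K^3$ and $\lambda=K^{-40}$.
> 3. For each frame obtained, let $m$ be its mean and $u$ a unit eigenvector for the least eigenvalue of its covariance. Extend $\ell(x)=u\cdot(x-m)$ to an affine function on $\mathbf R^n$. Call LOCATE$(g\,e^{-K^{24}\ell^2})$.

**Lemma 13.** *Algorithm 2 runs in time $K^{O(1)}$. If $w_i\ge1/K$, then with probability $1-C/K$ it outputs some $\Gamma$ with $\kappa(\Gamma,F_i)\le K^{22}$.*

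*Proof.* The recursion has depth $k$ and branching $K^{O(1)}$, which gives the runtime.

At any call, write $gF=\sum_ja_jP_j$, where the $P_j$ are pieces. Call $j$ *active* if $a_j\ge K^{-7}$. We follow a branch along which $\mathrm E_{F_i}g\ge1/2$. On such a branch, $a_i\ge1/(2K)$, and $\kappa(P_i,F_i)\le C$ by Lemma 7(b).

We claim that, with probability $1-C/K$, every affine $\ell$ satisfies
$$K^{-1}\|\ell\|_{P_i}\le\|\ell\|_\Gamma\le K^4\max_{j\text{ active}}\|\ell\|_{P_j}. \tag{5}$$
Each event used below fails with probability at most $C/K$.

For the first inequality, at least $K^4/4$ of the samples come from $P_i$. By Fact 4 and Chebyshev's inequality, their empirical second moments of affine functions are at least half the true ones. So $\|\ell\|_\Gamma^2\ge\|\ell\|_{P_i}^2/(8K)$.

For the second, the expected number of samples from inactive pieces is at most $2k/K$, so we may assume there are none. For $x\sim P_j$, the mean of $\sup_\ell\ell(x)^2/\|\ell\|_{P_j}^2$ is at most $n+1$. By Markov's inequality, this supremum is at most $K^8$ for all $K^5$ samples. This proves (5).

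By (5), $P_i$ lies in the affine span of $\Gamma$. In the coordinates of the view, its mean has norm at most $K$, and $\mathrm E_{P_i}|x|^2\le K^3$.

*Case 1: the covariance of $P_i$ is $\succeq\lambda I$.* Let $\ell=a\cdot x+b$ with $\|\ell\|_\Gamma^2=|a|^2+b^2=1$. If $|a|\ge1/(4K)$, then $\|\ell\|_{P_i}\ge\sqrt\lambda/(4K)$. Otherwise $|\mathrm E_{P_i}\ell|\ge1/2$. With (5), this gives $\kappa(\Gamma,P_i)\le4K^{21}$, and we are done.

*Case 2: $P_i$ has variance less than $\lambda$ in some direction.* The factor $e^{-|x|^2/R^2}$ removes at most a fraction $K^{-3}$ of $P_i$. By Lemma 7(b), it changes $P_i$ by at most $C$ in $\kappa$. So in the view, $G_i$ has weight at least $1/(3K)$ and has variance at most $C\lambda$ in some direction.

By Lemma 12, the view is within $(k+1)K^{-4}$ of a combination of at most $k$ listed pieces. By Lemma 7(b), one of them, $\tilde G$, has $\kappa(G_i,\tilde G)\le K^3$. Follow the branch of its frame. The corresponding function $\ell$ has $\|\ell\|_{\tilde G}\le CK^3\sqrt\lambda$. Noise can only increase $\|\ell\|$, so
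$$\|\ell\|_{F_i}\le C\|\ell\|_{G_i}\le CK^6\sqrt\lambda=CK^{-14}.$$
The new factor $e^{-K^{24}\ell^2}$ therefore lowers $\mathrm E_{F_i}g$ by at most $CK^{-4}$.

On the other hand, $\|\ell\|_\Gamma\ge1$. By (5), some active $j$ has $\|\ell\|_{P_j}\ge K^{-4}$. Integrating the small-ball bound of Fact 4 gives
$$\mathrm E_{P_j}e^{-K^{24}\ell^2}\le CK^{-12}K^4<K^{-7}.$$
So $j$ is inactive at the next call.

Weights never increase, and $i$ remains active. Hence Case 2 occurs at most $k-1$ times before Case 1 does. Throughout, $\mathrm E_{F_i}g\ge1-CK^{-4}\ge1/2$. □

> **Algorithm 3.** THE GENERAL ALGORITHM
>
> 1. Run Algorithm 2. Let $J=K^{22k}$.
> 2. For each $\Gamma$ obtained, apply Lemma 12 to the view of $F$ from $\Gamma$, with $R=J^2$ and $\lambda=J^{-4}$. Express the resulting frames in the original coordinates, and collect them in one list.
> 3. Search over weights, seeds and $k$-tuples of frames in the list, as described in Appendix C.

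**Lemma 14.** *Steps 1 and 2 take time $K^{O(1)}$. With probability $1-C/K$, some mixture of at most $k$ listed pieces is within statistical distance $C/K$ of $F$.*

*Proof.* The runtime follows from Lemmas 12 and 13.

Join $j$ and $l$ if $\kappa(F_j,F_l)\le K^{22}$, and call the connected components *clusters*. Clusters with no piece of weight at least $1/K$ have total weight at most $k/K$. Let $S$ be any other cluster. It suffices to approximate $\sum_{j\in S}w_jF_j$ to within $CK^{-2}$ by a nonnegative combination of at most $|S|$ listed pieces. We can then sum over clusters and normalize.

By Lemma 13, some output $\Gamma$ has $\kappa(\Gamma,F_j)\le J$ for all $j\in S$. These pieces have the same affine span as $\Gamma$. In its coordinates, they have $\mathrm E|x|^2\le nJ^2$ and covariance $\succeq J^{-2}I$. Let $\nu=\sum_jv_jG_j$ be the view from $\Gamma$. By the choice of $R$ and $\lambda$, and Lemmas 5 and 7(b),
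$$\|v_jG_j-w_jF_j\|_1\le w_jK^{-2},\qquad\kappa(G_j,F_j)\le C\qquad(j\in S). \tag{6}$$
In particular, Lemma 12 applies. Let $\nu^t=\sum_jv_jG_j^t$ be its chain, with last term $\tilde\nu=\sum_jv_j\tilde G_j$. Call $j$ *visible* if $v_j\ge K^{-3}$, and *major* if $v_j\ge K^{-2}$.

*The view keeps $S$ apart from the other visible pieces.* Let $j\in S$, and let $l\notin S$ be visible. Let $F_l^\circ$ be the piece $G_l$ before noise is added. Since $K^{-3}F_l^\circ\le F_l$, Lemma 7(b) gives $\kappa(F_l^\circ,F_l)\le K^7$. Hence $\kappa(F_l^\circ,F_j)\ge K^{15}$. For any affine $\ell$, the noise increases $\|\ell\|^2$ by
$$\lambda|\nabla\ell|^2\le J^{-2}\|\ell\|_{F_j}^2.$$
So $\kappa(G_l,F_j)\ge K^{15}/2$. By (6),
$$\kappa(G_l,G_j)\ge K^{14}. \tag{7}$$

*Major pieces stay on their own side.* Let $j$ be major. For each $t$, we have $v_jG_j^t\le\nu^t$, and $\nu^t$ is within $(k+1)K^{-3}$ of the visible part of $\nu$. By Lemma 7(b), $\kappa(G_j^t,G_{l(t)})\le K^5$ for some visible index $l(t)$. We may take $l(0)=j$.

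Consecutive indices satisfy $\kappa(G_{l(t)},G_{l(t+1)})\le2K^{10}$. By (7), they are both in $S$ or both outside $S$. Thus $l(t)\in S$ if and only if $j\in S$.

*Separating the two sides.* Let $\mathcal A$ consist of $G_j$ and $\tilde G_j$ for major $j\in S$. Let $\mathcal B$ consist of $G_j$ and $\tilde G_j$ for major $j\notin S$. By the last two steps, $\kappa\ge K^4$ between every member of $\mathcal A$ and every member of $\mathcal B$.

Lemma 7(a) gives a separating set for each such pair. Intersect these sets over $\mathcal B$, and then take the union over $\mathcal A$. The resulting set has probability at least $1-CK^{-2}$ under every member of $\mathcal A$, and at most $CK^{-2}$ under every member of $\mathcal B$. Restrict $\nu$ and $\tilde\nu$ to it. The pieces that are not major have total weight at most $kK^{-2}$, so
$$\Big\|\sum_{j\in S}v_jG_j-\sum_{j\in S\text{ major}}v_j\tilde G_j\Big\|_1\le CK^{-2}.$$
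The pieces in the second sum are listed. Together with (6), this proves the lemma. □

Theorem 1 follows from Lemma 14 by the search in Appendix C.

## A Conclusion

Polynomial learnability extends from Gaussian mixtures to all distributions obtained from a Gaussian by a bounded number of linear tests, affine maps and conditioning. Several questions remain.

- Can the hidden tests be polynomial inequalities? Our zero count uses the flatness of the faces.
- For networks with $s$ ReLU units, as opposed to trees of depth $s$, can the exponent be polynomial in $s$?
- Can a constant fraction of corrupted samples be tolerated, as in [2]?

## B Proofs from Section 2

*Proof of Lemma 5.* We first show that an isotropic log-concave density $f$ satisfies $\|f(\cdot+z)-f\|_1\le Cn|z|$. By adding a little Gaussian noise and passing to the limit, we may assume that $f=e^{-V}$, where $V$ is smooth and convex with bounded Hessian. Let
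$$\Delta(x,y)=V(y)-V(x)-\nabla V(x)\cdot(y-x)\ge0,$$
and let $x,y,y'$ be independent samples from $f$. Integration by parts gives $\mathrm E\nabla V(x)=0$ and $\mathrm E[\nabla V(x)\cdot x]=n$. So $\mathrm E\Delta(x,y)=n$. Replacing $y$ by the minimizer of $V$ gives $\mathrm EV-\min V\le n$. Now
$$\nabla V(x)\cdot(y-y')=V(y)-V(y')-\Delta(x,y)+\Delta(x,y')$$
has mean absolute value at most $4n$. By Fact 4, $\mathrm E|u\cdot(y-y')|\ge c|u|$ for every $u$. Thus $\int|\nabla f|=\mathrm E|\nabla V|\le Cn$, which proves the bound.

After rescaling, a translation by $z$ moves $G$ by at most $Cn|z|/\sqrt\lambda$. Averaging over $z\sim\mathcal N(0,\rho^2I)$ gives the first claim.

After convolution with $\mathcal N(0,\rho^2I)$, the distributions $F$ and $F'$ are within statistical distance $W(F,F')/\rho$. So
$$D(F,F')\le Cn^{3/2}\rho/\sqrt\lambda+W(F,F')/\rho .$$
Optimizing over $\rho$ gives the second claim. □

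*Proof of Lemma 6.* Let $\rho=\gamma^{1/(N+2d+2)}$. Convolution with $\mathcal N(0,\rho^2I)$ moves each distribution by at most $C\rho$ in $W$. By Fourier inversion, the resulting densities satisfy $|f-f'|\le C\gamma\rho^{-N-d}$. Their Wasserstein distance is at most $\int|x|\,|f-f'|$. Split this integral at $|x|=1/\rho$, and use the second moments on the outer part. The total is at most $C\gamma\rho^{-N-2d-1}+C\rho\le C\rho$. □

*Proof of Lemma 7.* (a) Taking complements exchanges the roles of $G$ and $G'$. We may therefore assume that some affine $\ell$ has $\|\ell\|_{G'}=1$ and $\|\ell\|_G=1/\kappa$. Take $U=\{|\ell|\le\kappa^{-1/2}\}$. Apply Markov's inequality to $G$ and Fact 4 to $G'$.

(b) The measure $\min(vG,\sum_lv_lG_l)$ has mass at least $v/2$. So $\min(G,G_l)$ has mass at least $v/(2k)$ for some $l$ with $v_l>0$. By (a), this mass is at most $C\kappa(G,G_l)^{-1/2}$. □

## C The Final Search

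The following lemma is the reason that no lower bound on $\Pr[Z\in\Omega]$ is needed in the search. It is unnecessary when $s=0$.

**Lemma 15.** *In time $K^{O(1)}$ one can construct pairs $(\hat Y,Y^*)$ of distributions on $\mathbf R^s$ with the following properties.*

- *Each $\hat Y$ is a Gaussian restricted to an intersection of at most $s$ halfspaces.*
- *Each $Y^*$ is an explicit mixture of $K^{O(1)}$ Gaussians, with $D(\hat Y,Y^*)\le C/K$.*
- *Every seed is within statistical distance $C/K$ of some $\hat Y$.*

*Proof.* Write the density of a seed as $f=\mathbf 1_\Omega e^{-q}$. By Fact 4, $\Omega$ contains the ball of radius $1/9$, and $|q|\le C$ on this ball. So the coefficients of $q$ are bounded by $C$, and
$$\Omega=\{y:a_j\cdot y\le1\text{ for }j\le s\},\qquad|a_j|\le9.$$
Also, there is a constant $R_0$ such that $f(y)\le e^{-3}f(0)$ whenever $|y|\ge R_0$.

Lay a grid of mesh $\tau=K^{-2}$ on a box slightly larger than this range of parameters. Each grid point gives a function $\hat f=\mathbf 1_{\hat\Omega}e^{-\hat q}$. Keep it if $\hat q$ is strictly convex and $\hat f\le\hat f(0)/e$ on the sphere of radius $2R_0$. This is a first-order condition of constant size, so it can be checked in constant time [26]. By log-concavity, each kept function satisfies $\hat f\le Ce^{-c|y|}$. It is also at least $c$ on a ball of constant radius. Let $\hat Y$ be its normalization.

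Given a seed, choose a grid point within $C\tau$ of its parameters with $\hat q$ strictly convex. If $|y|=2R_0$ and $y\in\hat\Omega$, then $y/2\in\Omega$, so $q(y/2)\ge q(0)+3$. Convexity gives $q(y)\ge q(0)+6$, and hence $\hat q(y)\ge\hat q(0)+1$. So this grid point is kept.

On the ball of radius $R=\tau^{-1/(2s+4)}$, we have $|q-\hat q|\le C\tau R^2$. A constraint matters in this ball only if $|a_j|\ge1/(2R)$. In that case, rounding changes it only within a slab of width $C\tau R^2$. Therefore
$$\|f-\hat f\|_1\le C\tau R^{s+2}+Ce^{-cR}\le C/K.$$

It remains to construct $Y^*$. The bounds on $\hat f$ show that every one-dimensional marginal of $\hat Y$ has density at most $C$. So its covariance is $\succeq cI$. By Lemma 5, convolution with $\mathcal N(0,K^{-2}I)$ changes $\hat Y$ by at most $C/K$.

Before convolving, discard the mass outside $[-K,K]^s$, and move the rest to the centers of cubes of side $K^{-2}$. This costs another $C/K$. The masses of the cubes can be computed with total error $1/K$ by Riemann sums, since $\hat f$ is the indicator of a polyhedron times a smooth function with polynomially bounded gradient on that polyhedron. After normalizing, this gives $Y^*$. □

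*Proof of Theorem 1.* Take $K=\lceil Cn/\epsilon\rceil$, with $C$ large. Repeat Steps 1 and 2 of Algorithm 3 a total of $\lceil\log_2(2/\delta)\rceil$ times, and merge the lists. With probability at least $1-\delta/2$, the conclusion of Lemma 14 holds for the merged list.

Form all candidates $\sum_{i\le k}\hat w_iB_i[\hat Y_i]$. Here the $B_i$ are in the list, the $\hat Y_i$ come from Lemma 15, and the $\hat w_i$ are nonnegative multiples of $1/K$ that sum to $1$. Every candidate lies in $\mathcal M(k,s)$. Affine maps do not increase statistical distance, so some candidate is within $C/K$ of $F$. For the same reason, each candidate is within $C/K$ of its *surrogate* $\sum_i\hat w_iB_i[Y_i^*]$. The surrogate is an explicit mixture of possibly singular Gaussians.

For two surrogates $G$ and $G'$, define a set $A_{G,G'}$ as follows. Given $x$, find an affine support of least dimension that contains $x$, among those of their Gaussian components. Put $x$ in $A_{G,G'}$ if this support is unique and the components with exactly this support have greater weighted density at $x$ in $G$ than in $G'$. Almost every sample from a component selects that component's own support. Hence
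$$G(A_{G,G'})-G'(A_{G,G'})=D(G,G').$$

We now use the minimum distance estimate [8]. By sampling, estimate to within $1/K$ the probability of each of these sets, under $F$ and under every surrogate. Hoeffding's inequality makes all estimates correct with probability $1-\delta/2$, within the stated runtime. Select the surrogate whose estimates have the least maximum discrepancy from those for $F$.

The selected surrogate agrees with $F$ to within $C/K$ on all the sets, as does the surrogate closest to $F$. One of the sets attains the distance between these two. They are therefore within $C/K$ of each other, and so the selected surrogate is within $C/K$ of $F$. Output the corresponding candidate. □

## D Proofs of the Corollaries

*Proof of Corollary 2.* Each leaf of a program is reached on an intersection of at most $s$ halfspaces. Ignore the leaves that restart or have probability zero. The remaining leaves express the output law as a member of $\mathcal M(2^s,s)$, and Theorem 1 applies.

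For a network, write the input and all the noise as affine functions of one standard Gaussian vector $Z$. Visit the nonlinear units in topological order. Once the states of the earlier units are known, the input of the next unit is affine in $Z$, so its state is decided by one linear test. Once all $s$ states are known, the output is affine in $Z$. The network is thus a Gaussian program of depth $s$. □

*Proof of Corollary 3.* The proof of Theorem 1 gives an explicit Gaussian mixture $G$ within statistical distance $\epsilon/2$ of the joint law. Let $G_1$ and $G_2$ be its restrictions to $y=1$ and $y=2$, regarded as measures in $x$. Each is a nonnegative combination of Gaussians.

Predict the label $1$ on the set $A_{G_1,G_2}$ defined above, and the label $2$ elsewhere. This classifier maximizes the probability of a correct prediction under $G$. For every classifier, that probability differs from the true one by at most $\epsilon/2$. The excess error is therefore at most $\epsilon$. □
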